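\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\useq}{\mathbf{u}}
\newcommand{\wseq}{\mathbf{w}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Stage Bound Disturbance Attenuation Regulator:\\ The Best Polynomial Time Feedback Has Ratio $\pi/2$ unless $\NP\subseteq\Ppoly$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well the finite horizon stage bound disturbance attenuation regulator (StDAR) can be solved by feedback computed in polynomial time. We consider unconstrained state feedback with positive definite quadratic weights. A regulator has ratio $c$ if its cost never exceeds $c$ times the minmax cost over all causal policies. For two-norm stage bounds, Lagrange multiplier policies attain every ratio above $\pi/2$ in polynomial time. The main result is that, unless $\NP\subseteq\Ppoly$, no polynomial time regulator has a ratio below $\pi/2$. The regulator may be nonlinear, may optimize online, and need not compute or certify its cost. The bound holds for time-invariant plants with two controls, one matched disturbance, and zero initial state, when the state dimension and horizon are part of the input.

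For one-norm stage bounds in $\R^q$, which describe symmetric disturbance polytopes with at most $2q$ vertices, we construct a nonlinear polynomial time regulator with ratio $O(\log q)$ for every horizon and state dimension. This order is optimal under the same complexity assumption.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The stage bound disturbance attenuation regulator (StDAR) is a game played on a linear system. At each stage the controller moves, the disturbance replies with a vector of bounded norm, and the controller pays a quadratic cost. Dynamic programming defines the optimal feedback, but every step of the recursion maximizes a convex function. The practical question is how much of the optimal performance a tractable computation can deliver.

Witsenhausen \cite{wit} studied minmax feedback of this kind in the 1960s. Scokaert and Mayne \cite{sm} treated polytopic disturbances with a scenario tree that grows exponentially with the horizon. Bertsimas, Iancu, and Parrilo \cite{bip} proved affine policies optimal for a class of scalar systems. Mannini and Rawlings \cite{mr} recently proposed a nonlinear policy for the StDAR, defined at every state, that solves one convex optimization over Lagrange multipliers per stage. They present it as the exact solution. Its predicted cost is in general only an upper bound on the minmax cost (Section~\ref{sec:example}). This leaves open how good the policy is and whether a better tractable one exists.

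The corresponding static problem is well understood. Semidefinite programming approximates the maximum of a convex quadratic form over a cube within a factor $\pi/2$ \cite{rietz,nes}. Didier, Sieber, and Zeilinger \cite{dsz} used this factor for the regret of linear controllers under stagewise ellipsoidal bounds. Bri\"et, Regev, and Saket \cite{brs} proved that improving the static factor is NP-hard.

That hardness result concerns the value and does not by itself limit a controller. If the initial state is zero and all controls precede all disturbances, zero control is optimal by symmetry, although its cost is hard to approximate. A feedback controller also observes the disturbance, so a disturbance that exploits the solution of a hard problem discloses that solution as it plays. A lower bound for feedback must survive this disclosure.

Assuming $\NP\not\subseteq\Ppoly$, we show that the best ratio between the cost of a polynomial time regulator and the minmax cost, taken over plants of all orders and all horizons, is:
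\begin{itemize}
\item exactly $\pi/2$ for two-norm stage bounds. The policy of \cite{mr} attains this ratio, so no tractable policy has a better worst-case guarantee;
\item of order $\log q$ for one-norm stage bounds in $\R^q$. A new nonlinear policy attains this order with one convex optimization per stage.
\end{itemize}
The upper bounds are unconditional. The upper bound $\pi/2$ adapts the Gaussian argument of Rietz \cite{rietz}; the main contribution is the lower bounds.

The lower bounds combine several earlier ideas. The subspaces that encode satisfiability come from \cite{grsw,brs}. The example behind the logarithm is a version of Garling's failure of decoupling in the maximum norm \cite{gar}. Storing earlier solutions as advice follows Kraj\'i\v{c}ek, Pudl\'ak, and Takeuti \cite{kpt}, and the final step uses the minimax argument of \cite{imp} and Selman's selectors \cite{sel}. The one-norm policy builds on minmax certainty equivalence \cite{bb}. Its penalty is related to the $p$-norm filters of \cite{kwh}; other nonquadratic $H_\infty$ penalties are studied in \cite{hgh}.

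Section~\ref{sec:setup} states the problem and the main theorem. Section~\ref{sec:upper} gives the policies, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:example} presents a small example and Section~\ref{sec:end} summarizes. Cited results and full proofs are in the appendix.

\textit{Notation:} $|x|$, $|x|_1$, and $|x|_\infty$ are the two-norm, one-norm, and maximum norm of a vector. $|M|$ is the induced two-norm of a matrix, $M'$ its transpose, and $\mathcal R(M)$ its range. For a finite set, $|\cdot|$ is cardinality. Bold letters denote stacked sequences, and $w_{\ge k}=(w_k,\dots,w_{N-1})$. The symbol $\E$ denotes expectation, and $\E_v$ the average over a finite index $v$.

\section{StDAR Set Up}
\label{sec:setup}

Consider the system and objective
\[
x^+=Ax+Bu+Gw,\qquad
V(x_0,\useq,\wseq)=\sum_{k=0}^{N-1}\ell(x_k,u_k)+\tfrac12x_N'P_fx_N
\]
with $x\in\R^n$, $u\in\R^m$, $w\in\R^q$, and $\ell(x,u)=\frac12x'Qx+\frac12u'Ru$. Given $\alpha_k>0$, the admissible disturbances satisfy either the \emph{two-norm stage bounds} $|w_k|^2\le\alpha_k$ or the \emph{one-norm stage bounds} $|w_k|_1^2\le\alpha_k$. In the second case $Gw_k$ ranges over a multiple of the convex hull of the columns of $\pm G$.

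\begin{assumption}\label{a1}
$Q\succ0$, $R\succ0$, $P_f\succ0$, and $G$ has no zero column.
\end{assumption}
\begin{assumption}\label{a2}
$(A,B)$ is stabilizable and $\mathcal R(G)\subseteq\mathcal R(B)$.
\end{assumption}

Assumption~\ref{a1} holds throughout. Together the two assumptions imply all those of \cite{mr}.

A \emph{policy} chooses $u_k$ as a function of $w_0,\dots,w_{k-1}$. State measurements suffice to implement it, since they determine $Gw_k$ and a least-norm preimage can stand in for $w_k$. The least worst-case cost of a policy is
\[
V^*=\min_{u_0}\max_{w_0}\cdots\min_{u_{N-1}}\max_{w_{N-1}}V(x_0,\useq,\wseq).
\]
We omit the normalization by $\sum_k\alpha_k$ used in \cite{mr}, which cancels in ratios. When $x_0=0$, let $V_{\rm lin}\ge V^*$ be the least worst-case cost of a linear policy.

\subsection{Polynomial Time Regulators}

An \emph{instance} is a list $(A,B,G,Q,R,P_f,x_0,\alpha_0,\dots,\alpha_{N-1})$ of rational data. A \emph{polynomial time regulator} is an algorithm that receives an instance and rational $w_0,\dots,w_{k-1}$ and returns $u_k$ in time polynomial in the length of its input. It has \emph{ratio} $c$ if $V\le cV^*$ for every instance and every admissible rational disturbance sequence.

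The statement $\NP\not\subseteq\Ppoly$ means that Boolean satisfiability has no circuits of polynomial size. Its failure would collapse the polynomial hierarchy \cite{kl}.

\begin{theorem}[Limit of polynomial time feedback]\label{th:main}
Let Assumption~\ref{a1} hold.
\begin{enumerate}
\item For two-norm stage bounds and every $c>\pi/2$, some polynomial time regulator has ratio $c$. If one has a ratio $c<\pi/2$, even for a single fixed $q\ge1$, then $\NP\subseteq\Ppoly$.
\item For one-norm stage bounds, some polynomial time regulator has ratio $137\ln(q+1)$. If for some fixed $q$ one has a ratio $c<\lfloor\log_2q\rfloor/32$, then $\NP\subseteq\Ppoly$.
\end{enumerate}
Both lower bounds remain valid if the regulator is only required to achieve $V\le cV_{\rm lin}$ on instances that satisfy Assumption~\ref{a2} and have $x_0=0$, $\alpha_k=1$, and $m=q+1$.
\end{theorem}

\begin{remark}[Scope]
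The running time includes any offline design. The hard instances have growing state dimension and horizon. The lower bounds make no claim about a fixed plant, a fixed state dimension, or the steady-state problem.
\end{remark}

\section{Tractable Policies}
\label{sec:upper}

\subsection{Multiplier Bound}

Replace $x_0$ by $x_0w_{-1}$, where $w_{-1}$ is a scalar whose actual value is one; omit $w_{-1}$ if $x_0=0$. Include $w_{-1}$ in $\wseq$. Then $V$ is a positive semidefinite quadratic form in $(\useq,\wseq)$. Define
\[
V_k(u_0,\dots,u_{k-1},\wseq)=\min_{u_k,\dots,u_{N-1}}V,\qquad k=0,\dots,N,
\]
and let $H_k$ be the Hessian of $V_{k+1}$ with respect to $w_{\ge k}$, for $k=-1,\dots,N-1$.

Partition $\wseq$ into \emph{blocks} $w^j$. One block is $w_{-1}$. The others are the vectors $w_k$ in the two-norm case and their scalar components in the one-norm case. Let $D_k(p)$ be the diagonal matrix on $w_{\ge k}$ that multiplies block $j$ by $p_j$, and set
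\[
\mathcal P=\{p\ge0: H_kD_k(p)H_k\preceq H_k\text{ for all }k\},\qquad
V_M(r)=\min_{p\in\mathcal P}\frac12\sum_j\frac{r_j^2}{p_j}
\]
for radii $r_j>0$. For $p>0$ and multipliers $\lambda_j=1/p_j$, the constraints read $H_k\preceq D_k(\lambda)$. The set $\mathcal P$ is convex and is preserved by decreasing coordinates toward zero. It is compact because, by Assumption~\ref{a1}, each block has a nonzero diagonal block in the matrix $H_k$ of its own stage.

\begin{proposition}[Lower bound for every policy]\label{prop:round}
Let $r>0$, with radius one for $w_{-1}$. Every policy has cost at least $(2/\pi)V_M(r)$ on some sequence with $|w^j|\le r_j$ for all $j$.
\end{proposition}

\noindent\textbf{Proof sketch.} The dual of the multiplier problem defines a Gaussian disturbance. Taking signs makes it bounded, and projecting onto linear functions of the Gaussian variables preserves causality. The full proofs for this section and the next are in Section~\ref{app:proofs}.

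\subsection{Two-norm Policy}

Given multipliers, set $\Pi_N=P_f$ and
\begin{equation}\label{ric}
\tfrac12x'\Pi_kx=\min_u\max_w\big[\ell(x,u)+\tfrac12(x^+)'\Pi_{k+1}x^+-\tfrac12\lambda_k|w|^2\big]
\end{equation}
with minimizer $u=K_kx$. This is well defined if $\lambda_k>|G'\Pi_{k+1}G|$, and also at equality under Assumption~\ref{a2}. At stage $k$, the online policy of \cite{mr} minimizes $\frac12x_k'\Pi_kx_k+\frac12\sum_{i\ge k}\alpha_i\lambda_i$ over such multipliers and applies $K_kx_k$.

\begin{proposition}[Two-norm policy]\label{prop:two}
For two-norm stage bounds and every $c>\pi/2$, gains $K_k$ with ratio $c$ can be computed in polynomial time. Under Assumption~\ref{a2}, the online policy of \cite{mr}, evaluated exactly, satisfies $V\le(\pi/2)V^*$.
\end{proposition}

\subsection{One-norm Policy and Implementation}

Give each component of $w_k$ the nominal radius $r^0_j=\sqrt{\alpha_k}/q$, and give $w_{-1}$ radius one. Let $p^0$ attain $V_M(r^0)$, and define
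\[
\theta=\frac1{2\ln(q+1)},\qquad
\Psi(p,\wseq)=\frac1\theta\sum_j\frac{(w^j)^2}{p_j^{1-\theta}(p_j^0)^\theta}.
\]
At stage $k$ the policy performs two steps.
\begin{enumerate}
\item With past controls and disturbances fixed at their actual values, solve
\begin{equation}\label{online}
\Phi_k=\min\{\Psi(p,\wseq)-V_k:\ p\in\mathcal P,\ p\ge p^0/2,\ w_{\ge k}\text{ unconstrained}\}.
\end{equation}
\item Treat the minimizing $w_{\ge k}$ as an exact forecast, and apply the first move of the linear quadratic control that is optimal for it.
\end{enumerate}

\begin{proposition}[One-norm policy]\label{prop:one}
Problem \eqref{online} is convex. For one-norm stage bounds the policy satisfies $V\le16\pi e\ln(q+1)V^*$, and it has a polynomial time implementation with ratio $137\ln(q+1)$.
\end{proposition}

\noindent\textbf{Proof sketch.} The exponent $1-\theta$ leaves enough curvature in $\Psi$ to dominate every $H_k$, even while $p$ varies. This makes $\Phi_k$ nondecreasing, so the final cost is at most $\min_p\Psi(p,\wseq)$. Proposition~\ref{prop:round} bounds this quantity using a box fitted to the realized disturbance.

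\section{Limit on Tractable Policies}
\label{sec:lower}

\subsection{Prediction Games}

In this section $x_0=0$ and $\alpha_k=1$. A matrix $F\in\R^{N\times qN}$ defines a \emph{prediction game}. At stage $k$ the predictor announces a scalar $\hat y_k$ and then sees $w_k$. Its loss is $|F\wseq-\hat{\mathbf y}|^2$.

\begin{lemma}[Realization]\label{lem:real}
For each $F$ and $\rho>0$ there is a plant satisfying Assumptions~\ref{a1} and~\ref{a2}, with control $u_k=(\hat y_k,\tilde u_k)\in\R^{1+q}$, such that
\begin{align*}
|F\wseq-\hat{\mathbf y}|^2&\le2(1+\rho|F|^2)V&&\text{for all inputs},\\
2V&\le|F\wseq-\hat{\mathbf y}|^2+\rho(N+1)(|\wseq|^2+|\hat{\mathbf y}|^2)&&\text{if }\tilde\useq=0.
\end{align*}
For rational $F$ and $\rho$ it is computable in polynomial time.
\end{lemma}

\begin{proof}
Let the state consist of two shift registers of length $N$, fed by $w_k+\tilde u_k$ and by $\hat y_k$. Then $A$ is nilpotent, $G$ is a submatrix of $B$, and $x_N=(\wseq+\tilde\useq,\hat{\mathbf y})$. Choose $Q=\rho I$ and
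\[
u'Ru=\rho\hat y^2+|\tilde u|^2/\rho,\qquad
x_N'P_fx_N=|F(\wseq+\tilde\useq)-\hat{\mathbf y}|^2+\rho|x_N|^2.
\]
The first bound follows from $|F\wseq-\hat{\mathbf y}|\le|F(\wseq+\tilde\useq)-\hat{\mathbf y}|+|F||\tilde\useq|$ and the Cauchy--Schwarz inequality. The second follows from $|x_k|^2\le|\wseq|^2+|\hat{\mathbf y}|^2$.
\end{proof}

\subsection{Decoupling Gaps}

A Gaussian sum can be larger when its coefficients react to its earlier terms than when they are independent of all the terms. The lower bounds convert this difference into a cost ratio.

\begin{definition}[Gap]\label{def:gap}
The space $\R^q$ has \emph{gap} $(\beta,\gamma)$, with $\beta,\gamma>0$, if there is a constant $L$ for which the following holds for infinitely many even $J$. There are numbers $\kappa_j\ge0$ with $\sum_{j=1}^J\kappa_j^2\le1$, and maps $\varphi_j:\R^{j-1}\to\R^q$ that are bounded by $L$ and $LJ^{-1/2}$-Lipschitz in each argument. For independent standard normal $\xi_j$ they satisfy:
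\begin{enumerate}
\item[(a)] $\E\big|\sum_j\kappa_j\varphi_j(\xi_1,\dots,\xi_{j-1})\xi_j\big|_\infty\ge\beta$.
\item[(b)] Let $(s_i)$ be any finite family of random vectors, possibly dependent, each distributed as some $\varphi_j(\xi_1,\dots,\xi_{j-1})$. Let $\tilde\xi_i$ be standard normal, independent of one another and of $(s_i)$. Then $\E|\sum_ih_is_i\tilde\xi_i|_\infty\le\gamma|h|$ for every real vector $h$.
\end{enumerate}
\end{definition}

\begin{proposition}[Two gaps]\label{prop:gaps}
The line $\R$ has gap $(\beta,\sqrt{2/\pi})$ for every $0<\beta<1$. For $d\ge1$, the space $\R^{2^d}$ has gap $(\beta,8/\sqrt\pi)$ for every $0<\beta<\sqrt{2d/\pi}$.
\end{proposition}

\begin{proposition}[Reduction]\label{prop:red}
Let $\R^q$ have gap $(\beta,\gamma)$ and let $c<\beta^2/\gamma^2$. If a polynomial time regulator achieves $V\le cV_{\rm lin}$ on all rational plants of Lemma~\ref{lem:real} with $|w_k|_1\le1$, then $\NP\subseteq\Ppoly$.
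\end{proposition}

\noindent\textbf{Proof sketch.} Time is divided into nested intervals. Each interval carries two Boolean formulas, exactly one of which is satisfiable, and hence a hidden sign. At the start of an interval the regulator must predict a sum accumulated over it. A disturbance that follows the hidden signs reproduces the sum in (a). In every direction orthogonal to those signs, unsatisfiability forces the smaller value in (b). A linear predictor that knows the signs cancels the first component and loses about $\gamma^2$ per shortest interval. A regulator that loses less than $\beta^2$ must anticipate the sign of a new interval, and so must tell which of two new formulas is satisfiable.

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bounds are Propositions~\ref{prop:two} and~\ref{prop:one}. Propositions~\ref{prop:gaps} and~\ref{prop:red} give the lower bound $\pi/2$ for $q=1$, where the two norms coincide, and $d/32$ for $q=2^d$. For other $q$, append disturbance components with zero columns in $F$ before applying Lemma~\ref{lem:real}. The original components range over the same set as before and $|w_k|\le1$ still holds, so the reduction is unchanged.
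\end{proof}

\section{Numerical Example}
\label{sec:example}

The following example shows, without a complexity assumption, that the multiplier cost of \cite{mr} can exceed $V^*$. Take $q=1$ and $N=5$. Let $F$ vanish except for its upper right $2\times3$ block $F_0$, whose columns are unit vectors at mutual angles of $120^\circ$. Apply Lemma~\ref{lem:real} with $\rho=0.01$. Zero control has loss at most $4$, so $2V^*\le4.3$.

Now let $w_0=w_1=0$ and $(w_2,w_3,w_4)=F_0'\xi$, with $\xi$ standard normal in $\R^2$. Then $\E w_k^2\le1$. Since $F_0F_0'=\frac32I$, the expected loss of any policy is at least $9/2$. For all feasible multipliers, summing \eqref{ric} along $u_k=K_kx_k$ gives $2V\le\sum_k\lambda_kw_k^2$. Hence
\[
\sum_k\lambda_k\ge\frac{4.5}{1.015}>4.43>2V^*.
\]
The discrepancy arises in the minimax interchange of \cite{mr}. Restricting the current multiplier from below raises the objective at disturbances inside the ball, and the modified maximum need not lie on the sphere.

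\section{Summary}
\label{sec:end}

Unless $\NP\subseteq\Ppoly$, the best worst-case ratio of polynomial time feedback for the finite horizon StDAR is $\pi/2$. Multiplier policies reach this ratio, and no polynomial amount of online optimization improves it. The obstruction is computational: on the hard instances a better linear policy exists, but no tractable regulator can match its cost.

For symmetric disturbance polytopes with at most $2q$ vertices, the best ratio has order $\log q$ under the same assumption. It is attained by a policy that optimizes its multipliers and its disturbance forecast together. The sharp constant in this case remains open.

\section{Appendix}

We use two standard Gaussian inequalities \cite{blm}. The Poincar\'e inequality states that $\operatorname{Var}f(g)\le\E|\nabla f(g)|^2$ for Lipschitz $f$ and a standard normal vector $g$. The Sudakov--Fernique inequality states that centered Gaussian vectors with $\E(X_i-X_j)^2\le\E(Z_i-Z_j)^2$ for all $i,j$ satisfy $\E\max_iX_i\le\E\max_iZ_i$. We also use the next two theorems without proof.

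\begin{theorem}[Arveson's distance formula \cite{arv}]\label{th:arv}
For a block matrix $E=(E_{kt})$, the minimum of $|E-\hat E|$ over matrices with $\hat E_{kt}=0$ for $t\ge k$ equals $\max_i|(E_{kt})_{k\le i\le t}|$.
\end{theorem}

\begin{theorem}[Smooth label cover \cite{khot,grsw}, as stated in \cite{brs}]\label{th:slc}
For every $\zeta>0$ there is $D$ such that, for every $\zeta'>0$, there are finite sets $\mathcal A,\mathcal B$ and a polynomial time map with the following properties. It sends a Boolean formula to a regular graph with vertex set $\mathcal V$ and maps $\pi_{ev}:\mathcal A\to\mathcal B$, one for each edge $e$ and endpoint $v$. A labeling $a:\mathcal V\to\mathcal A$ satisfies $e=vv'$ if $\pi_{ev}(a(v))=\pi_{ev'}(a(v'))$.
\begin{enumerate}
\item If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies a fraction less than $\zeta$.
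\item Every fiber of every $\pi_{ev}$ has at most $D$ elements.
\item For each $v$ and $a\ne a'$, at most a fraction $\zeta'$ of the edges at $v$ have $\pi_{ev}(a)=\pi_{ev}(a')$.
\item A fraction $f$ of the vertices spans at least a fraction $f^2/2$ of the edges.
\end{enumerate}
\end{theorem}

The following consequence is essentially in \cite{brs}. We include the argument to obtain the form needed here.

\begin{lemma}[Encoding subspaces]\label{lem:gadget}
For every $\eta>0$ there are a finite set $\mathcal A$ and a polynomial time map from formulas to a set $\mathcal V$ and a rational subspace $\mathcal U\subseteq\R^{\mathcal V\times\mathcal A}$ with the following properties. If the formula is satisfiable, $\mathcal U$ contains the indicator of the graph of a labeling $\mathcal V\to\mathcal A$. If it is not, every vector valued $f$ whose coordinates lie in $\mathcal U$ satisfies
\[
\E_v\max_a|f(v,a)|\le\eta\|f\|,\qquad\text{where }\|f\|^2=\E_v\sum_a|f(v,a)|^2.
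\]
\end{lemma}

\begin{proof}
Put $h=\eta/6$ and apply Theorem~\ref{th:slc} with $\zeta=h^{12}/4$ and $\zeta'=h^{12}/(64D^4)$. Define $\mathcal U$ by the equations
\[
\sum_{a:\,\pi_{ev}(a)=i}f(v,a)=\sum_{a:\,\pi_{ev'}(a)=i}f(v',a)\qquad(e=vv',\ i\in\mathcal B).
\]
A labeling that satisfies all edges gives the required indicator.

Suppose a scalar $f\in\mathcal U$ has $\|f\|=1$ and $\E_v\max_a|f(v,a)|>4h$. Let $\mathcal V_0$ contain the vertices with $\max_a|f(v,a)|\ge h$ and $|f(v,\cdot)|\le1/h$. The other vertices contribute at most $2h$ to the average. By Cauchy--Schwarz, $\mathcal V_0$ has density at least $4h^2$, so it spans at least a fraction $8h^4$ of the edges.

For $v\in\mathcal V_0$, at most $16D^2/h^4$ labels have $|f(v,a)|\ge h/(4D)$. Discard an edge if it identifies two such labels at an endpoint. This removes at most a fraction $\zeta'(16D^2/h^4)^2=4h^4$ of all edges.

On a remaining edge $vv'$ inside $\mathcal V_0$, the fiber of the largest label at $v$ has a sum of modulus at least $3h/4$. The matching fiber at $v'$ therefore contains a label of modulus at least $h/2$. Label each vertex of $\mathcal V_0$ uniformly from its at most $4/h^4$ labels of modulus at least $h/2$. The expected fraction of satisfied edges is at least $4h^4\cdot h^8/16=\zeta$, so the formula is satisfiable.

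For an unsatisfiable formula the scalar bound thus holds with constant $4h$. For vector valued $f$ and a standard normal vector $g$,
\[
\E_v\max_a|f(v,a)|\le\sqrt{\pi/2}\;\E\,\E_v\max_a|g'f(v,a)|\le4h\sqrt{\pi/2}\,\|f\|\le\eta\|f\|.\qedhere
\]
\end{proof}

The next lemma is the central estimate. Fix a gap $(\beta,\gamma)$ with its data $L,J,\varphi_j$, an integer $b\ge1$, and a finite set $\mathcal A$. A \emph{letter} is a pair $(\mu,a)\in\Omega=\{\pm1\}^b\times\mathcal A$. A \emph{word} is a sequence of between $0$ and $J-1$ letters.

Attach independent standard normal vectors $g_\omega\in\R^b$ to the words. For $\omega=(\omega_1,\dots,\omega_{j-1})$ with $\omega_i=(\mu_i,a_i)$, define
\[
\xi_i(\omega)=b^{-1/2}\mu_i'g_{(\omega_1,\dots,\omega_{i-1})},\qquad
s_\omega=\varphi_j(\xi_1(\omega),\dots,\xi_{j-1}(\omega)).
\]
For each fixed word the $\xi_i(\omega)$ are independent and standard normal. For a family $y=(y_\omega)$ of vectors in $\R^b$, put
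\begin{equation}\label{Sy}
S(y)=\sum_\omega s_\omega\,y_\omega'g_\omega\in\R^q.
\end{equation}
The terms are orthogonal, so $\E|S(y)|^2\le L^2|y|^2$.

Now fix sign vectors $\mu_1^*,\dots,\mu_J^*\in\{\pm1\}^b$; note that $S$ does not depend on them. Call $y$ \emph{transverse} if $y_\omega'\mu_j^*=0$ for every $j$ and every word of length $j-1$. Call a letter $(\mu,a)$ \emph{wrong} at position $i$ if $\mu\ne\mu_i^*$, and set
\[
\Delta(y)^2=\max_{i<J}\ \max_{\mu\ne\mu_i^*}\ \max_{a\in\mathcal A}\ \sum_{\omega:\,\omega_i=(\mu,a)}|y_\omega|^2.
\]

\begin{lemma}[Approximate decoupling]\label{lem:dec}
For every $\epsilon>0$ there is $\delta>0$, depending only on $\epsilon$, $L$, and $q$, such that for $J\ge1/\delta$ every transverse $y$ satisfies
\[
\E|S(y)|_\infty\le(\gamma+\epsilon)|y|+(L/\delta)\Delta(y).
\]
\end{lemma}

\begin{proof}
Normalize $|y|=1$, and write $S=S(y)$ and $\Delta=\Delta(y)$. Let $\tilde S=\sum_\omega s_\omega y_\omega'\tilde g_\omega$, where $\tilde g$ is an independent copy of $g$. Definition~\ref{def:gap}(b) gives $\E|\tilde S|_\infty\le\gamma$. We compare the characteristic functions of $S$ and $\tilde S$.

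For a word of length $j-1$, split $g_\omega$ into its component along $\mu_j^*$ and the orthogonal component $g_\omega^\perp$. Let $\mathcal G$ be the $\sigma$-field generated by all components of the first kind. Fix $z\in\R^q$ and put
\[
X=\sum_\omega|y_\omega|^2(z's_\omega)^2\in[0,L^2|z|^2],\qquad\bar X=\E[X\mid\mathcal G].
\]

\emph{Concentration of $X$.} Let $r_\omega$ be the sum of $|y_{\omega'}|^2$ over the words $\omega'$ that begin with $\omega$ followed by a wrong letter. Given $\mathcal G$, only the coefficients $s_{\omega'}$ of these words depend on $g_\omega^\perp$. The gradient of $X$ in $g_\omega^\perp$ therefore has norm at most $2L^2|z|^2J^{-1/2}r_\omega$.

Consider first the words $\omega$ with no wrong letter. Each $\omega'$ is counted in at most one of their sums $r_\omega$, namely at its first wrong letter. These words therefore contribute at most $1$ to $\sum_\omega r_\omega^2$. If $\omega$ has a wrong letter, then $r_\omega\le\Delta^2$. Since the $r_\omega$ of each length sum to at most $1$, such words contribute at most $J\Delta^2$. The Poincar\'e inequality, applied conditionally on $\mathcal G$, gives
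\begin{equation}\label{conc}
\E(X-\bar X)^2\le4L^4|z|^4(J^{-1}+\Delta^2).
\end{equation}

\emph{Characteristic functions.} Transversality gives $y_\omega'g_\omega=y_\omega'g_\omega^\perp$. Condition on $\mathcal G$ and on the vectors attached to all shorter words. The terms of $z'S$ of a given word length then sum to a centered normal variable, whose variance is the corresponding part of $X$. Integrating from the longest words to the shortest yields $\E[e^{iz'S+X/2}\mid\mathcal G]=1$. Thus
\[
\E\big[e^{iz'S}e^{(X-\bar X)/2}\big]=\E e^{-\bar X/2},\qquad\text{while}\qquad\E e^{iz'\tilde S}=\E e^{-X/2}.
\]
Since $X$ is bounded, \eqref{conc} gives
\[
|\E e^{iz'S}-\E e^{iz'\tilde S}|\le C(J^{-1}+\Delta^2)^{1/2},
\]
where $C$ depends only on $L|z|$.

\emph{Conclusion.} Take any sequence of such configurations, with $L$ and $q$ fixed, along which $J\to\infty$ and $\Delta\to0$. The second moments of $S$ and $\tilde S$ are at most $L^2$. Every subsequence thus has a further subsequence on which both laws converge, and the last estimate shows that the limits agree. Uniform integrability gives $\E|S|_\infty-\E|\tilde S|_\infty\to0$.

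Hence there is $\delta>0$ such that $\E|S|_\infty\le\gamma+\epsilon$ whenever $J\ge1/\delta$ and $\Delta\le\delta$. If $\Delta>\delta$, use $\E|S|_\infty\le L\le(L/\delta)\Delta$.
\end{proof}

\subsection{Proofs of Main Results}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
In the variables $\lambda$, the problem defining $V_M(r)$ is a strictly feasible semidefinite program. Duality provides matrices $Z_k\succeq0$ on $w_{\ge k}$ with
\[
V_M(r)=\tfrac12\sum_k\tr(H_kZ_k),\qquad\sum_k\tr(Z_k)_{jj}=r_j^2,
\]
where $(Z_k)_{jj}$ is the diagonal block of $w^j$, taken as zero for blocks before stage $k$. Let $\xi^{(k)}$ be independent centered normal vectors with covariances $Z_k$, extended by zero before stage $k$. Put $g=\sum_k\xi^{(k)}$.

Write the covariance of block $g^j$ as $\sum_i\sigma_i^2e_ie_i'$ with orthonormal $e_i$ and $\sigma_i>0$. Define
\[
w^j=\sum_i\sigma_i\sign(e_i'g^j)e_i.
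\]
Then $|w^j|=r_j$ almost surely, and $\wseq$ takes finitely many values. When $w_{-1}=-1$, apply the policy to $-\wseq$ and negate its output. Since $V$ is even, this does not change the worst-case cost.

Project every coordinate of $(\useq,\wseq)$ orthogonally, in mean square, onto the span of the coordinates of the $\xi^{(k)}$. This cannot increase $\E V$, because $V$ is a positive semidefinite form. The projection of $\wseq$ is $\sqrt{2/\pi}\,g$. The projection of $u_i$ involves only the $\xi^{(k)}$ with $k<i$, because $u_i$ is a function of these vectors.

By independence, the expected projected cost is a sum over $k$ of the expected costs of the parts linear in $\xi^{(k)}$. Such a part has $u_i=0$ for $i\le k$ and disturbance $\sqrt{2/\pi}\,\xi^{(k)}$. By the definition of $H_k$, its expected cost is at least $(2/\pi)\frac12\tr(H_kZ_k)$. Summing gives $\E V\ge(2/\pi)V_M(r)$.
\end{proof}

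\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $H_k\prec D_k(\lambda)$ for all $k$. Let $C_k(x,w_{\ge k})$ be the least cost from state $x$ at stage $k$ when $w_{\ge k}$ is known. We show by backward induction that $\lambda_k>|G'\Pi_{k+1}G|$ and
\[
\max_{w_{\ge k}}\Big[C_k(x,w_{\ge k})-\tfrac12\sum_{i\ge k}\lambda_i|w_i|^2\Big]=\tfrac12x'\Pi_kx.
\]
The identity holds at $k=N$. Assume it at $k+1$ and consider
\[
\ell(x,u)+C_{k+1}(Ax+Bu+Gw_k,w_{\ge k+1})-\tfrac12\sum_{i\ge k}\lambda_i|w_i|^2.
\]
Its Hessian in $w_{\ge k}$ is $H_k-D_k(\lambda)\prec0$. Maximizing over $w_{\ge k+1}$ leaves the Schur complement $G'\Pi_{k+1}G-\lambda_kI$, which is therefore negative definite. The function is also strictly convex in $u$, so $\min_u$ and $\max_{w_{\ge k}}$ commute. Together with \eqref{ric}, this proves the identity at $k$. When $x_0\ne0$, the same Schur complement at stage $-1$ gives $x_0'\Pi_0x_0<\lambda_{-1}$.

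Summing \eqref{ric} along $u_k=K_kx_k$ now gives
\[
V\le\tfrac12x_0'\Pi_0x_0+\tfrac12\sum_{k\ge0}\alpha_k\lambda_k\le\tfrac12\sum_jr_j^2\lambda_j,
\]
with $r_k=\sqrt{\alpha_k}$ and $r_{-1}=1$. The infimum of the right side is $V_M(r)$, which is at most $(\pi/2)V^*$ by Proposition~\ref{prop:round}.

The set $\mathcal P$ is given by rational matrix inequalities, and it lies between two cubes whose side lengths have polynomial bit length. The ellipsoid method \cite{gls} therefore finds, in polynomial time, a rational interior point that is optimal to any fixed relative accuracy. The gains then follow from rational linear systems of polynomial size.

The online policy of \cite{mr} starts with an optimal value of at most $V_M(r)$. After each move, the tail of its multiplier vector remains feasible. By \eqref{ric}, its optimal value decreases by at least the stage cost. Hence $V\le V_M(r)\le(\pi/2)V^*$.
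\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
\textbf{First step: convexity.} Note that $0<\theta<1$. For scalars $w$ and $p>0$, the second derivative of $w^2p^{\theta-1}$ in the direction $(\dot w,\dot p)$ is
\[
p^{\theta-1}\big[2\dot w^2-4(1-\theta)\dot wz+(1-\theta)(2-\theta)z^2\big]\ge\frac{2\theta}{2-\theta}\,p^{\theta-1}\dot w^2,
\]
where $z=w\dot p/p$ and the inequality follows by minimizing over $z$. Put $\tilde p_j=p_j^{1-\theta}(p_j^0)^\theta$. Since $\tilde p\le(1-\theta)p+\theta p^0$, we have $\tilde p\in\mathcal P$. In any direction that changes only $p$ and $w_{\ge k}$, the second derivative of $\Psi$ is therefore at least
\begin{equation}\label{curv}
\frac2{2-\theta}\sum_j\frac{(\dot w^j)^2}{\tilde p_j}\ \ge\ (1+\theta/2)\,\dot w_{\ge k}'H_k\dot w_{\ge k}.
\end{equation}
Completing the square in $u_k$ gives
\[
V_{k+1}=V_k+\tfrac12|\Gamma_k(u_k-\bar u_k(\wseq))|^2,
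\]
where $\Gamma_k$ is invertible and the affine function $\bar u_k(\wseq)$ is the optimal move for the forecast $\wseq$. The Hessian of $V_k$ in $w_{\ge k}$ thus lies between $0$ and $H_k$. By \eqref{curv}, problem \eqref{online} is convex, and uniformly strongly convex in $w_{\ge k}$. Its minimum is attained, say at $(\hat p,\hat\wseq)$.

\textbf{Second step: monotonicity.} Let $f(\wseq)=\frac12|\Gamma_k(\bar u_k(\hat\wseq)-\bar u_k(\wseq))|^2$. By \eqref{curv}, the function $\Psi-V_k-(1+\theta/2)f$ is convex. At $(\hat p,\hat\wseq)$ it has the same value and gradient as $\Psi-V_k$, so its minimum is also $\Phi_k$.

Allow an error $e_k$ in the control, so that $u_k=\bar u_k(\hat\wseq)+e_k$. Then
\[
V_{k+1}-V_k\le(1+\theta/2)f+(1/2+1/\theta)|\Gamma_ke_k|^2.
\]
Fixing $w_k$ at its actual value can only increase a minimum. Therefore
\begin{equation}\label{mono}
\Phi_{k+1}\ge\Phi_k-(1/2+1/\theta)|\Gamma_ke_k|^2.
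\end{equation}
Moreover $V_0=\frac12\wseq'H_{-1}\wseq\le\Psi$, so $\Phi_0\ge0$. With $e_k=0$ we obtain $\Phi_N\ge0$, that is, $V\le\Psi(p,\wseq)$ for every feasible $p$.

\textbf{Third step: comparison with $V^*$.} For the realized disturbance put $r_j=|w^j|+r_j^0$, keeping radius one for $w_{-1}$. Then $r^0\le r\le(q+1)r^0$. Let $p^r$ attain $V_M(r)$ and take $p=(p^r+p^0)/2$. H\"older's inequality gives
\[
V\le\frac2\theta\Big(\sum_j\frac{r_j^2}{p_j^r}\Big)^{1-\theta}\Big(\sum_j\frac{r_j^2}{p_j^0}\Big)^\theta
\le\frac4\theta(q+1)^{2\theta}V_M(r)=8e\ln(q+1)V_M(r).
\]
The radii $r_j/2$ of stage $k\ge0$ sum to at most $\sqrt{\alpha_k}$, so their box is admissible. The function $V_M$ is nondecreasing and homogeneous of degree two. Proposition~\ref{prop:round} therefore yields $V_M(r)\le2\pi V^*$, which proves the stated bound.

\textbf{Fourth step: computation.} Since $16\pi e<137$, it suffices to compute $p^0$ to a fixed relative accuracy and to make the errors in \eqref{mono} sum to a small fixed fraction of $V^*$. Under Assumption~\ref{a1}, $\log(1/V^*)$ is bounded above by a polynomial in the input length. Inequality \eqref{mono} bounds the accrued cost, and hence the states and controls, by numbers of polynomial bit length. Strong convexity bounds the forecast in the same way and converts accuracy in value into accuracy in $\hat\wseq$. Polynomially many bits thus suffice in \eqref{online}, and the ellipsoid method \cite{gls} supplies them in polynomial time.
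\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gaps}]
\textbf{The line.} Let $W$ be a Brownian motion and $\delta>0$. For $0\le t\le1$ and standard normal $\xi$, define
\[
f_t(x)=\E\sign(x+\sqrt{1+\delta-t}\,\xi),\qquad\psi_t=\partial_xf_t,\qquad\kappa(t)^2=\E\psi_t(W_t)^2.
\]
It\^o's formula gives $f_1(W_1)=\int_0^1\psi_t(W_t)\,dW_t$, so $\int_0^1\kappa^2=\E f_1(W_1)^2<1$. The functions $\psi_t/\kappa(t)$ are bounded and Lipschitz, uniformly in $t$. With $t_j=(j-1)/J$, set
\[
\kappa_j=J^{-1/2}\kappa(t_j),\qquad
\varphi_j=\psi_{t_j}\big(J^{-1/2}(\xi_1+\dots+\xi_{j-1})\big)/\kappa(t_j).
\]
For large $J$ we have $\sum_j\kappa_j^2\le1$. Taking the $\xi_j$ to be normalized increments of $W$, the sum in (a) converges in mean square to $f_1(W_1)$. Since $\E|f_1(W_1)|\to1$ as $\delta\to0$, property (a) holds for small $\delta$ and large $J$.

In (b), each $s_i$ has $\E s_i^2=1$. Conditioning on $(s_i)$ gives
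\[
\E\Big|\sum_ih_is_i\tilde\xi_i\Big|=\sqrt{2/\pi}\;\E\Big(\sum_ih_i^2s_i^2\Big)^{1/2}\le\sqrt{2/\pi}\,|h|.
\]

\textbf{Dimension $2^d$.} Index the coordinates by the leaves $e\in\{\pm1\}^d$ of a binary tree. For an internal node $o\in\{\pm1\}^{i-1}$, let $\chi_o(e)=e_i$ if $e$ begins with $o$, and $\chi_o(e)=0$ otherwise.

Let $J$ be a multiple of $2d$, and split $1,\dots,J$ into $d$ consecutive phases of equal length. Let $\zeta_i$ be the sum of the $\xi_j$ in phase $i$, scaled to unit variance. For $j$ in phase $i$, set $\kappa_j=J^{-1/2}$ and
\[
\varphi_j=\chi_{(\sign\zeta_1,\dots,\sign\zeta_{i-1})}\prod_{l<i}\min\{1,|\zeta_l|/\delta\}.
\]
The product vanishes where a sign changes, so the required bounds hold with $L$ independent of $J$. At the coordinate $e=\sign\zeta$, the sum in (a) equals
\[
d^{-1/2}\sum_i|\zeta_i|\prod_{l<i}\min\{1,|\zeta_l|/\delta\}.
\]
Its expectation tends to $\sqrt{2d/\pi}$ as $\delta\to0$, which proves (a).

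For (b), take $|h|=1$ and condition on $(s_i)$. The sum is then distributed as $X=\sum_oc_o\chi_o\tilde\xi_o$ with $\sum_oc_o^2\le1$. Give both edges below $o$ the length $2c_o^2$, and assign the value zero to the root. The variance of the difference between the values at two leaves, or at a leaf and the root, is at most their tree distance.

A depth-first tour of the tree has length at most $8$. Compare $X$ with a Brownian motion sampled at the times when the tour visits the leaves. The Sudakov--Fernique inequality gives
\[
\E\max\{0,\max_eX_e\}\le\E\max_{t\le8}W_t=4/\sqrt\pi.
\]
By symmetry, $\E|X|_\infty\le8/\sqrt\pi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
\textbf{First step: constants.} Choose $\epsilon>0$ with $\sqrt c\,(\gamma+5\epsilon)\le\beta-2\epsilon$. Take $\delta$ from Lemma~\ref{lem:dec} and an even $J\ge1/\delta$ allowed by Definition~\ref{def:gap}. Next choose $b$, and then $\eta$, so that
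\[
(L+\epsilon)\sqrt{3/b}\le\epsilon,\qquad(L/\delta)J2^b\eta\le\epsilon.
\]
Take $\mathcal A$ from Lemma~\ref{lem:gadget}.

The map $S$ in \eqref{Sy} is now an integrable random matrix of fixed size. By the law of large numbers, uniformly on the unit sphere, there are rational matrices $S_1,\dots,S_M$ such that
\begin{equation}\label{sample}
\big|\,\E_l|S_ly|_\infty-\E|S(y)|_\infty\big|\le\epsilon|y|\qquad\text{for all }y.
\end{equation}
None of these objects depends on the formulas below.

\textbf{Second step: formulas and subspaces.} Take a complete $4$-ary tree with $Jb$ levels. Number its $T=4^{Jb-1}$ leaves from left to right, and identify each node $\nu$ with its set of leaves. Starting at the root, group the levels into $J$ \emph{batches} of $b$ levels.

Assign to every node a pair of formulas $(\phi_\nu^+,\phi_\nu^-)$ of length at most $n_0$. Assume that every pair is \emph{valid}, meaning that exactly one member is satisfiable. Let $\sigma_\nu\in\{\pm1\}$ be the sign of that member. The game is built from the formulas without using these signs.

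Let $\nu$ lie on the last level of a batch, and let $\nu_1\supset\dots\supset\nu_b=\nu$ be the nodes of that batch that contain it. For $\mu\in\{\pm1\}^b$, let $\mathcal U_\nu(\mu)$ be the subspace of Lemma~\ref{lem:gadget} for the conjunction
\[
\phi_{\nu_1}^{\mu(1)}\wedge\dots\wedge\phi_{\nu_b}^{\mu(b)},
\]
written with disjoint variables. This conjunction is satisfiable exactly when $\mu=(\sigma_{\nu_1},\dots,\sigma_{\nu_b})$. There are a constant number of these subspaces. Lift them all to the product $\mathcal V$ of their vertex sets, each depending only on its own factor. This preserves the conclusions of Lemma~\ref{lem:gadget}, and $|\mathcal V|$ is polynomial in $n_0$.

Let $\mathcal E_j$ be the space of real functions on $\mathcal V^J\times\Omega^{j-1}$, with norm $\|f\|^2=\E_v\sum_\omega f(v,\omega)^2$. Write the arguments as $v=(v_1,\dots,v_J)$ and $\omega_i=(\mu_i,a_i)$.

For a node $\nu$ in batch $j$ and $i<j$, let $\nu[i]$ be its ancestor on the last level of batch $i$. Let $\mathcal Y_\nu\subseteq\mathcal E_j$ consist of the functions with the following property: for every $i<j$, fixing all arguments except $(v_i,a_i)$ gives an element of $\mathcal U_{\nu[i]}(\mu_i)$.

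For a leaf $t$, put $\mathcal Y^t=\bigoplus_{\nu\ni t}\mathcal Y_\nu$. The $b$ nodes of a batch that contain $t$ have the same subspace. Stacking their values, we regard $y\in\mathcal Y^t$ as assigning to each $v$ a family $y(v)=(y_\omega(v))$ of vectors in $\R^b$, as in \eqref{Sy}. Then $\|y\|^2=\E_v|y(v)|^2$.

\textbf{Third step: the game.} Process the leaves in order. At leaf $t$, the predictor first announces, one coordinate per stage, a vector $\hat Y_\nu\in\mathcal E_j$ for every node $\nu$ whose first leaf is $t$. Here $j$ is the batch of $\nu$. The disturbances during these stages are ignored. The disturbance then plays one vector $w_{t,v,l}$ for each $v\in\mathcal V^J$ and $l\le M$. The targets of the predictions during these stages are zero.

Define $z_t=(z_{t,\nu})_{\nu\ni t}\in\mathcal Y^t$ and the targets $Y_\nu$ by
\begin{equation}\label{game}
\langle z_t,y\rangle=\E_v\E_l\,w_{t,v,l}'S_ly(v)\quad(y\in\mathcal Y^t),\qquad
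Y_\nu=|\nu|^{-1/2}\sum_{t\in\nu}z_{t,\nu}.
\end{equation}
Orthogonal projections onto the $\mathcal Y_\nu$ are rational and computable in polynomial time. The factors $|\nu|^{1/2}$ and $|\mathcal V|^{J/2}$ are integers. In orthonormal coordinates of the spaces $\mathcal E_j$, we thus obtain a prediction game whose matrix $F$ is rational and computable in time polynomial in $n_0$. Its loss is at least $\|Y-\hat Y\|^2$, with equality if the remaining predictions are zero.

For admissible disturbances, \eqref{sample} and the Cauchy--Schwarz inequality give
\begin{equation}\label{size}
\|z_t\|\le L+\epsilon,\qquad\|Y\|^2\le\sum_t\|z_t\|^2.
\end{equation}

\textbf{Fourth step: a good linear predictor.} Fix a leaf $t$. Let $\mu_j^*$ list the signs $\sigma_\nu$ of the nodes of batch $j$ that contain $t$. Suppose $y\in\mathcal Y^t$ has unit norm and every $y(v)$ is transverse.

For $i<J$ and $\mu\ne\mu_i^*$, the formula that defines the constraint on $(v_i,a_i)$ is unsatisfiable. Apply Lemma~\ref{lem:gadget} in these two arguments, treating the other letters and the nodes as coordinates. Then average over the other vertices. This gives
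\[
\E_v\max_a\Big(\sum_{\omega:\,\omega_i=(\mu,a)}|y_\omega(v)|^2\Big)^{1/2}\le\eta.
\]
Summing over $i$ and $\mu$ yields $\E_v\Delta(y(v))\le J2^b\eta$. By \eqref{game}, \eqref{sample}, and Lemma~\ref{lem:dec},
\begin{equation}\label{perp}
\langle z_t,y\rangle\le\E_v\E_l|S_ly(v)|_\infty\le\gamma+3\epsilon.
\end{equation}

For $\nu\ni t$ in batch $j$, decompose
\[
z_{t,\nu}=b^{-1/2}\sigma_\nu\bar z_{t,j}+z_{t,\nu}^\perp,\qquad
\bar z_{t,j}=b^{-1/2}\sum_{\nu'\ni t\text{ in batch }j}\sigma_{\nu'}z_{t,\nu'}.
\]
This decomposition is orthogonal, and $z_t^\perp\in\mathcal Y^t$ is transverse. Hence $\|z_t^\perp\|\le\gamma+3\epsilon$ by \eqref{perp}. The contribution of the $z_t^\perp$ to $Y$ has norm at most $(\gamma+3\epsilon)\sqrt T$, and we predict it by zero.

In batch $j$, the remaining contribution to $Y_\nu$ is $\sum_tE_{\nu t}\bar z_{t,j}$, where $E_{\nu t}=\sigma_\nu(b|\nu|)^{-1/2}$ for $t\in\nu$ and $E_{\nu t}=0$ otherwise. Group the rows of $E$ by the first leaf of $\nu$. In the submatrix of Theorem~\ref{th:arv} at index $i$, only the $b$ nodes that contain leaf $i$ give nonzero rows. Two of these rows that are $h$ levels apart have an inner product of modulus at most $2^{-h}/b$. Their Gram matrix therefore has norm at most $3/b$.

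Theorem~\ref{th:arv} provides $\hat E$ with $|E-\hat E|\le\sqrt{3/b}$ whose row $\nu$ uses only leaves before $\nu$. Predict $\hat Y_\nu=\sum_t\hat E_{\nu t}\bar z_{t,j}$. This predictor is causal and linear. Since $\sum_j\|\bar z_{t,j}\|^2\le(L+\epsilon)^2$, it satisfies
\[
\|Y-\hat Y\|\le\big(\gamma+3\epsilon+(L+\epsilon)\sqrt{3/b}\big)\sqrt T\le(\gamma+4\epsilon)\sqrt T
\]
for every admissible disturbance.

Its predictions have norm at most $|F|\sqrt N+(\gamma+4\epsilon)\sqrt T$, whatever the signs are. We can therefore compute from $F$ a rational $\rho$ of polynomial length for which Lemma~\ref{lem:real} gives $2(1+\rho|F|^2)V_{\rm lin}\le(\gamma+5\epsilon)^2T$. From now on, $\hat Y$ denotes the predictions of the assumed regulator on this plant. They obey
\begin{equation}\label{guar}
\|Y-\hat Y\|\le\sqrt c\,(\gamma+5\epsilon)\sqrt T\le(\beta-2\epsilon)\sqrt T.
\end{equation}

\textbf{Fifth step: a disturbance that follows the signs.} For each node on the last level of a batch, take the subspace of its satisfiable conjunction. Fix the lexicographically first labeling whose indicator lies in that subspace, before lifting. This labeling depends only on the pairs at that node and its ancestors.

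For $\nu$ in batch $j$, define $\tau_\nu\in\mathcal E_j$ as follows. Set $\tau_\nu(v,\omega)=1$ if, for every $i<j$, the letter $\omega_i$ consists of the true sign vector of $\nu[i]$ and the label that the labeling of $\nu[i]$ gives to $v_i$. Set $\tau_\nu(v,\omega)=0$ otherwise. Then $\tau_\nu\in\mathcal Y_\nu$ and $\|\tau_\nu\|=1$. Put
\[
y_\nu^*=\kappa_jb^{-1/2}\sigma_\nu\tau_\nu,\qquad y^t=(y_\nu^*)_{\nu\ni t}\in\mathcal Y^t.
\]
For each $v$, the family $y^t(v)$ is supported on the prefixes of one word, and it equals $\kappa_jb^{-1/2}\mu_j^*$ on the prefix of length $j-1$. Thus $S(y^t(v))$ has the law of the sum in Definition~\ref{def:gap}(a).

Choose $w_{t,v,l}$ to be a signed coordinate vector with $w_{t,v,l}'S_ly^t(v)=|S_ly^t(v)|_\infty$. The family $y^t(v)$ ranges over a fixed finite set, so this choice is a table lookup. By \eqref{sample} and \eqref{game}, $\langle z_t,y^t\rangle\ge\beta-\epsilon$.

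Let $\Theta=(|\nu|^{1/2}y_\nu^*)_\nu$. Then $\|\Theta\|^2\le T$ and $\langle Y,\Theta\rangle=\sum_t\langle z_t,y^t\rangle\ge(\beta-\epsilon)T$. Combining this with \eqref{guar} gives
\begin{equation}\label{corr}
\sum_\nu\kappa_{j(\nu)}(|\nu|/b)^{1/2}\,\sigma_\nu\langle\hat Y_\nu,\tau_\nu\rangle=\langle\hat Y,\Theta\rangle\ge\epsilon T,
\end{equation}
where $j(\nu)$ is the batch of $\nu$. Also, \eqref{size} and \eqref{guar} give $|\langle\hat Y_\nu,\tau_\nu\rangle|\le C$ with $C=(L+\beta)\sqrt T$. Both statements hold for every assignment of valid pairs.

\textbf{Final step: circuits for satisfiability.} Take any distribution on valid pairs of length at most $n_0$, and draw the pairs at the nodes independently from it. The coefficients in \eqref{corr} are nonnegative constants. Hence some node $\nu$ satisfies
\[
\E\big[\sigma_\nu\langle\hat Y_\nu,\tau_\nu\rangle\big]\ge\epsilon',
\]
where $\epsilon'>0$ depends neither on $n_0$ nor on the distribution. Fix the pairs at all other nodes so that this inequality still holds.

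Store as \emph{advice} the node $\nu$, the other pairs and their signs, and the labelings of the nodes not contained in $\nu$. This advice has polynomial length and does not depend on the pair at $\nu$. The function $\tau_\nu$ uses only the signs and labelings of strict ancestors of $\nu$. The disturbances played before $\hat Y_\nu$ is announced belong to leaves outside $\nu$, so they too use only stored signs and labelings; the ignored disturbances are set to zero.

Given the pair at $\nu$ and the advice, we can therefore build the plant, simulate the regulator until it announces $\hat Y_\nu$, and compute $\langle\hat Y_\nu,\tau_\nu\rangle$, all in polynomial time. Clock this procedure and truncate its output to $[-C,C]$, so that it is defined for every input and every advice string.

Thus, for every distribution on valid pairs, some advice string makes the expected product of the output and the true sign at least $\epsilon'$. By the minimax theorem for finite games, a single distribution on advice strings achieves this for every valid pair. There are $2^{O(n_0)}$ pairs. By Hoeffding's inequality and a union bound, there is a list of $O(n_0)$ advice strings whose average output has the true sign on all of them. This gives a circuit of polynomial size that selects the satisfiable member of every valid pair.

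Given a formula, substitute both values for its first variable and keep the formula that the circuit selects. If the original is satisfiable, so is the one kept: either both are satisfiable or the pair is valid. Repeat for every variable and evaluate the resulting assignment. This decides satisfiability with circuits of polynomial size, so $\NP\subseteq\Ppoly$.
\end{proof}

\end{document}
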